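# Total Variation Distance between Markov Logic Networks from Three Model Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. (2026) proved that whenever weighted first-order model counting (WFOMC) is tractable for a fragment of first-order logic, so is every distance of the form $\sum_x f(P(x),Q(x))$ between the distributions that the fragment defines. This includes the total variation (TV) distance between two-variable Markov Logic Networks (MLNs). Their proof imports a counting result that rests on Lagrange interpolation and two bit-complexity estimates. We give a self-contained proof that uses only the uniqueness of positional notation. With suitable powers of two as weights, every count that is needed appears as a digit of one of three WFOMCs. We also shorten the proof of the accompanying hardness theorem.

**Keywords:** TV Distance, Markov Logic Networks, Weighted First-Order Model Counting, Kronecker Substitution

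## 1. Introduction

The TV distance between two distributions is the largest amount by which they disagree on the probability of an event. Computing it exactly is #P-complete already for product distributions (Bhattacharyya et al., 2023). For MLNs (Richardson and Domingos, 2006) with fixed formulas, the picture is better. The main theorem of Xiong et al. (2026, Theorem 8) turns a polynomial-time WFOMC algorithm into a polynomial-time algorithm for TV distance, and for any other distance that sums a function of the two probabilities over all outcomes.

Their argument has two parts. The first groups interpretations by the number of true atoms of each predicate. The second finds the sizes of the groups, and this is where the work lies. It is delegated to Kuželka (2021, Proposition 4), who evaluates WFOMC at polynomially many points, interpolates, and uses two further propositions to control the lengths of the resulting fractions. This raises a question: *Can the group sizes be read directly from the output of a model counter?*

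They can. We keep the grouping and choose weights for which the group sizes of a sentence are the digits of its WFOMC. The interpolation and both supporting propositions disappear, and the number of WFOMC calls drops from polynomially many to three. The proof, given in Section 4, invokes no earlier result.

On the negative side, Section 5 reproves the hardness theorem of Xiong et al. with a linear equation in place of their quadratic one. It also shows that two conventions left implicit in their main theorem cannot be dropped. Section 6 runs the reduction by hand on a small instance.

## 2. Related Work

Bhattacharyya et al. (2024) reduced the approximation of TV distance between Bayes nets to probabilistic inference. For exact computation in MLNs, the closest work is that of Xiong et al. (2026), which contains the only earlier proof of the theorem that we know. The statements of Theorems 4 and 6 and their corollaries are theirs. So are the ideas of summing over cardinality vectors and of using a fresh nullary predicate for hardness.

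There are several known ways to count models by cardinality vector. Beame et al. (2015) observed that WFOMC is a polynomial in the weights whose coefficients can be recovered from polynomially many evaluations. Kuželka (2020) recovers them by a discrete Fourier transform, which requires complex weights. Kuželka (2021) packs the cardinality vector into one exponent, as we do, and then interpolates. One can also count with polynomials as weights (see, e.g., Wang et al., 2026), but the hypothesis of the theorem only supplies a counter for numerical weights.

The device we use instead is classical. Storing the coefficients of a polynomial as the digits of one integer is known as *Kronecker substitution* (Kronecker, 1882; Schönhage, 1982; see Harvey, 2009), and recovery of coefficients from a single value appears in the counting reductions of Valiant (1979). In lifted inference, Kuželka and Wang (2020) used very large weights to locate facets of marginal polytopes from the magnitude of a partition function. Our contribution is the observation that the hypothesis of Xiong et al. permits weights large enough for this device, which makes interpolation unnecessary.

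## 3. Background

For distributions $P,Q$ on a finite set $S$ and a function $f:\mathbb R\times\mathbb R\to\mathbb R$, write
$$d_f(P,Q)=\sum_{x\in S}f(P(x),Q(x)).$$
The TV distance $d_{TV}$ is the case $f(x,y)=\frac12|x-y|$.

### 3.1. Markov Logic Networks

We work in function-free first-order logic with a vocabulary $(P_1,\dots,P_m)$ and a domain $\Delta$ of size $n\ge1$. The predicate $P_i$ has $a_i=n^{\mathrm{arity}(P_i)}$ ground atoms. An *interpretation* gives each ground atom a truth value. Its *cardinality vector* is $\mathbf k=(k_1,\dots,k_m)$, where $k_i$ counts the true atoms of $P_i$. This vector lies in $\mathcal N=\prod_{i=1}^m\{0,\dots,a_i\}$.

An MLN is a finite set of formulas, each either *hard* or *soft*, with a real weight $\varpi_\alpha$ for each soft formula $\alpha$. Interpretations that violate a grounding of a hard formula have probability zero. Any other interpretation $I$ has probability proportional to $\exp\sum_\alpha\varpi_\alpha N(\alpha,I)$, where $N(\alpha,I)$ counts the groundings of $\alpha$ true in $I$.

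### 3.2. Weighted First-Order Model Counting and Domain-Liftability

**Definition 1 (WFOMC).** Let $w,\bar w$ assign nonnegative weights to the predicates. An interpretation with cardinality vector $\mathbf k$ has weight
$$C_{w,\bar w}(\mathbf k)=\prod_{i=1}^m w(P_i)^{k_i}\,\bar w(P_i)^{a_i-k_i},$$
where $0^0=1$. The total weight of the models of a sentence $\phi$ is denoted $\mathsf{WFOMC}(\phi,\Delta,w,\bar w)$, and their number is denoted $\mathsf{FOMC}(\phi,\Delta)$.

The next definition names the hypothesis of Xiong et al.

**Definition 2 (Strong liftability).** A sentence is *strongly liftable* if its WFOMC with rational weights can be computed in time polynomial in $n$ and in the bit length of the weights.

Every sentence of the two-variable fragment $\mathbf{FO}^2$ is strongly liftable (Van den Broeck et al., 2014; see Kuželka, 2021, Section 2.4). The three-variable fragment $\mathbf{FO}^3$ contains a sentence $\Theta$ whose FOMC is complete for $\#\mathsf P_1$, the unary-input version of $\#\mathsf P$ (Beame et al., 2015, Theorem 3.1). Neither fact is used to prove Theorems 4 and 6.

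### 3.3. Weighted First-Order Model Distributions

**Definition 3 (WFOMD).** Suppose $Z=\mathsf{WFOMC}(\phi,\Delta,w,\bar w)>0$. The *weighted first-order model distribution* $D_{\phi,\Delta,w,\bar w}$ gives each model of $\phi$ its weight divided by $Z$, and gives all other interpretations probability zero.

A pair $(\phi_1,\phi_2)$ of sentences with the same vocabulary is *domain-liftable for $d_f$* if, for all fixed weights, $d_f(D_{\phi_1,\Delta,w_1,\bar w_1},D_{\phi_2,\Delta,w_2,\bar w_2})$ can be computed in time polynomial in $n$. A class of sentences has this property if all such pairs in it do.

Two conventions are implicit in Xiong et al. (2026). Proposition 8 shows that their theorem needs both.

- **Fragments are closed under conjunction.** Their proof applies the hypothesis on the fragment to $\phi_1\wedge\phi_2$, and also to $\neg\phi_1\wedge\phi_2$ and $\phi_1\wedge\neg\phi_2$. We do not use negation.
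- **An evaluation of $f$ counts as one step.** If the weights or the values of $f$ are irrational, so does an arithmetic operation on them. For rational weights and a polynomial-time $f:\mathbb Q^2\to\mathbb Q$, as for TV distance, our bounds hold in ordinary bit complexity.

## 4. A Reduction to Three WFOMCs

We now prove the main theorem. The idea is to give each cardinality vector its own block of bits, wide enough that no carry can leave it.

**Theorem 4.** *Let $f:\mathbb R\times\mathbb R\to\mathbb R$, and let $\phi_1,\phi_2$ be sentences with the same vocabulary. If $\phi_1$, $\phi_2$ and $\phi_1\wedge\phi_2$ are strongly liftable, then $(\phi_1,\phi_2)$ is domain-liftable for $d_f$. In particular, every fragment whose sentences are strongly liftable is domain-liftable for $d_f$.*

**Proof.** Put $b=1+a_1+\dots+a_m$, and define
$$u(P_i)=2^{b^i},\qquad \bar u(P_i)=1,\qquad e(\mathbf k)=k_1b+k_2b^2+\dots+k_mb^m.$$
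Under $(u,\bar u)$, an interpretation with cardinality vector $\mathbf k$ has weight $2^{e(\mathbf k)}$. If a sentence $\phi$ has $c_\phi(\mathbf k)$ models with that vector, then
$$U_\phi:=\mathsf{WFOMC}(\phi,\Delta,u,\bar u)=\sum_{\mathbf k\in\mathcal N}c_\phi(\mathbf k)\,2^{e(\mathbf k)}.\tag{1}$$
The exponents $e(\mathbf k)$ are distinct multiples of $b$, because every $k_i<b$. Each $c_\phi(\mathbf k)$ is less than $2^b$, because there are only $2^{b-1}$ interpretations. Hence (1) is the expansion of $U_\phi$ in base $2^b$, and
$$c_\phi(\mathbf k)=\big\lfloor U_\phi/2^{e(\mathbf k)}\big\rfloor \bmod 2^b.\tag{2}$$
Three WFOMC calls therefore give all the counts $c_1,c_2,c_{12}$ for $\phi_1,\phi_2,\phi_1\wedge\phi_2$.

For $j=1,2$, let $D_j=D_{\phi_j,\Delta,w_j,\bar w_j}$. Under $D_j$, an interpretation with vector $\mathbf k$ has probability
$$p_j(\mathbf k)=\frac{C_{w_j,\bar w_j}(\mathbf k)}{\sum_{\mathbf l\in\mathcal N}c_j(\mathbf l)\,C_{w_j,\bar w_j}(\mathbf l)}\tag{3}$$
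if it satisfies $\phi_j$, and probability zero otherwise. Sort the interpretations by their vector and by which of the two sentences they satisfy. Omitting the argument $\mathbf k$, we obtain
$$d_f(D_1,D_2)=\sum_{\mathbf k\in\mathcal N}\Big[c_{12}f(p_1,p_2)+(c_1-c_{12})f(p_1,0)+(c_2-c_{12})f(0,p_2)\Big]+r\,f(0,0),\tag{4}$$
where $r=2^{b-1}-\sum_{\mathbf k}(c_1+c_2-c_{12})$ counts the interpretations satisfying neither sentence.

Since the vocabulary is fixed, $b^m$ is polynomial in $n$. The weights $u(P_i)$ have at most $b^m+1$ bits, so the three calls take polynomial time by hypothesis. The sums in (3) and (4) have $|\mathcal N|\le b^m$ terms, and each $C_{w_j,\bar w_j}(\mathbf k)$ is a product of $b-1$ fixed weights. Thus (2)–(4) also take polynomial time. ∎

Algorithm 1 summarizes the procedure. Its three calls depend neither on $f$ nor on the weights of $D_1$ and $D_2$, and they coincide when $\phi_1=\phi_2$.

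> **Algorithm 1: The distance $d_f$ from three WFOMCs**
>
> **Input:** WFOMDs $D_j=D_{\phi_j,\Delta,w_j,\bar w_j}$ for $j=1,2$
>
> **Output:** $d_f(D_1,D_2)$
>
> 1. Set $b\leftarrow1+\sum_i a_i$, $\;u(P_i)\leftarrow2^{b^i}$ and $\bar u(P_i)\leftarrow1$.
> 2. Compute the WFOMCs of $\phi_1$, $\phi_2$ and $\phi_1\wedge\phi_2$ under $(u,\bar u)$.
> 3. Cut the three results into blocks of $b$ bits to obtain $c_1,c_2,c_{12}$.
> 4. Evaluate (3) and return (4).

**Corollary 5.** *The TV distance between two fixed MLNs with the same vocabulary and with formulas in $\mathbf{FO}^2$ can be computed in time polynomial in $n$.*

**Proof.** We apply the standard encoding of Van den Broeck et al. (2011) to both MLNs at once. For every formula $\alpha(\mathbf x)$ that is soft in either MLN, take a fresh predicate $\xi_\alpha$. Let $\delta$ be the conjunction of the sentences $\forall\mathbf x:\xi_\alpha(\mathbf x)\Leftrightarrow\alpha(\mathbf x)$. Let $\phi_j$ be the conjunction of $\delta$ with the universal closures of the hard formulas of the $j$-th MLN. Set $w_j(\xi_\alpha)=\exp(\varpi)$ if $\alpha$ is soft with weight $\varpi$ in that MLN, and set all other weights to $1$.

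Each interpretation of the original vocabulary has exactly one expansion satisfying $\delta$. This expansion does not depend on $j$, and its probability under $D_j$ is that of the original interpretation under the $j$-th MLN. The TV distance is therefore preserved, and Theorem 4 applies because $\phi_1,\phi_2,\phi_1\wedge\phi_2\in\mathbf{FO}^2$. ∎

## 5. Hardness Results

The reverse reduction (Xiong et al., 2026, Theorem 10) follows from comparing two uniform distributions with nested supports.

**Theorem 6.** *Let $\mathcal F$ be a fragment that is domain-liftable for TV distance and closed under Boolean combinations with nullary atoms. Then the FOMC of each sentence in $\mathcal F$ can be computed in time polynomial in $n$.*

**Proof.** Let $\phi\in\mathcal F$ have $T$ models among the $M=2^{a_1+\dots+a_m}$ interpretations, and let $A$ be a fresh nullary predicate. With all weights equal to $1$, the WFOMD of $A\vee\phi$ is uniform on $M+T$ interpretations. Changing $\bar w(A)$ to $0$ makes it uniform on the $M$ of them in which $A$ holds. The TV distance between these distributions is $d=T/(M+T)<1$, so $T=Md/(1-d)$. ∎

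Taking $\phi=\Theta$ gives the following.

**Corollary 7.** *Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, domain-liftability for TV distance fails for $\mathbf{FO}^3$.*

Finally, we justify the conventions of Section 3.3. This plays no part in the proofs above.

**Proposition 8.**

*(a) Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, some pair of strongly liftable sentences is not domain-liftable for TV distance.*

*(b) If evaluations of $f$ are charged their true cost, then $\mathbf{FO}^2$ is not domain-liftable for some metric $d_f$ with $f$ computable.*

**Proof.** (a) Let $P_1,\dots,P_m$ be the predicates of $\Theta$, and let $R$ be a fresh binary predicate. The sentences
$$\rho=\forall x\forall y:R(x,y)\Leftrightarrow R(x,x),\qquad \kappa=\forall x\forall y:R(x,y)\Leftrightarrow R(y,y)$$
say that $R$ has constant rows and constant columns, respectively. Each holds for $2^n$ relations, of total weight $(w(R)^n+\bar w(R)^n)^n$. Only the empty and the full relation satisfy both. Put
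$$\phi_1=(\Theta\wedge\kappa)\vee(\neg\Theta\wedge\rho),\qquad\phi_2=(\Theta\vee\neg\Theta)\wedge\rho.$$
Both have WFOMC $(w(R)^n+\bar w(R)^n)^n\prod_i(w(P_i)+\bar w(P_i))^{a_i}$, so both are strongly liftable.

Let $T=\mathsf{FOMC}(\Theta,\Delta)$ and $M=2^{a_1+\dots+a_m}$. With unit weights, each of the two WFOMDs is uniform on $2^nM$ models, and exactly $(2^n-2)T$ models of $\phi_1$ violate $\phi_2$. The TV distance is thus $(2^n-2)T/(2^nM)$, which yields $T$ for $n\ge2$.

(b) By the time hierarchy theorem, there is a computable $\chi:\{1,2,\dots\}\to\{0,1\}$ that cannot be computed in time polynomial in $n$. Set $g(x)=x$ outside $(0,1)$ and $g(2^{-n})=(1+\chi(n)/2)\,2^{-n}$ for $n\ge1$, and extend $g$ linearly between consecutive powers of two. Then $g$ is computable and strictly increasing, so $f(x,y)=|g(x)-g(y)|$ is computable and $d_f$ is a metric.

The WFOMD of $\forall x:P(x)\vee\neg P(x)$ is uniform under unit weights and becomes a point mass when $\bar w(P)=0$. The distance between these two distributions is $1+(2^n-2)\,g(2^{-n})$, which yields $\chi(n)$ for $n\ge2$. ∎

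## 6. A Worked Example

Take one unary predicate $P$, a domain of size $3$, and the sentences $\phi_1=\exists x:P(x)$ and $\phi_2=\exists x:\neg P(x)$. Then $b=4$ and $u(P)=16$, and the three calls return
$$4912=(1330)_{16},\qquad 817=(0331)_{16},\qquad 816=(0330)_{16}.$$
From right to left, the hexadecimal digits count the models with $0,1,2,3$ true atoms. If $w_1(P)=2$ and all other weights are $1$, then (3) gives $p_1(k)=2^k/26$ and $p_2(k)=1/7$. By (4),
$$d_{TV}(D_1,D_2)=\frac12\left(\frac17+3\left|\frac2{26}-\frac17\right|+3\left|\frac4{26}-\frac17\right|+\frac8{26}\right)=\frac{31}{91}.$$

## 7. Conclusion

The tractability theorem of Xiong et al. (2026) follows from writing three weighted model counts in base $2^b$. The proof also isolates the role of polynomial dependence on the bit length of the weights: it allows weights long enough to separate all cardinality vectors in one call. The reduction trades many calls for three calls on longer integers, so we claim a simpler proof and make no claim about speed in practice.
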